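\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\textit{Step \arabic*:},leftmargin=*}

\title{A Convexity Proof of the Closed-Form Approximate Value Function for Dynamic Home Care Routing and Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate linear programs for dynamic scheduling can seldom be solved by hand. Khorasanian, Patrick, and Saur\'e found a closed-form solution for a special case of home care routing and scheduling, and proved its optimality by constructing a dual solution case by case. We give a short proof that needs no such construction. Up to a constant factor, the objective of the \textit{approximate linear program} (ALP) is an affine residual evaluated at one point, the discounted mean state. The hypothesis of the theorem places this point in a polytope at whose vertices the closed form makes the constraints tight, and optimality follows by convexity. The argument covers arbitrary state-relevance weights and replaces the largeness assumptions of the original proof by explicit inequalities. It also shows that the optimum is unique for positive weights and that the threshold in the hypothesis is sharp.

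\medskip
\noindent\textbf{Keywords.} Home care routing and scheduling, Approximate linear program, Closed-form solution.
\end{abstract}

\section{Introduction}

A home care agency that accepts a patient commits a nurse to a sequence of visits whose length is not known in advance. Each morning it must book the new referrals and route the day's visits, and these bookings affect the workload for weeks. \citet{KPS}, hereafter KPS, model this problem as a \textit{Markov decision process} (MDP). They approximate its value function by an affine function whose coefficients solve an \textit{approximate linear program} (ALP).

The main theorem of KPS solves this ALP in closed form for a special case, and their heuristics for large instances are modeled on the resulting formula. Their proof uses complementary slackness. After checking feasibility, it identifies the binding constraints, solves the dual equations through thirteen case formulas, assembles a dual solution, and lets the bounds on the state variables tend to infinity.

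\subsection{Our contribution}
We prove the same theorem by convexity. We regard a new referral as a patient provisionally booked on the last permitted day, so that one affine map describes the expected dynamics. One linear equation then defines a discounted mean state $\bar s$, and the ALP objective becomes a multiple of the left-hand side of an ALP constraint evaluated at $\bar s$. The hypothesis of KPS places $\bar s$ in the product of a simplex and a box, and the closed form is tight at every vertex of this polytope. This replaces everything that follows the feasibility check in the original proof. We neither classify the binding constraints, nor compute dual variables, nor take limits in the bounds, and we need no separate cases for different care patterns or wait-time targets.

\subsection{Related literature}
The ALP approach is due to \citet{SS} and was analyzed by \citet{dFVR}. \citet{PPQ} obtained an earlier closed-form ALP solution, for multi-priority patient scheduling. The closest work to ours is Section EC.2 of KPS, which contains the only proof of their theorem known to us. All our references to KPS are to the arXiv version. The formula is theirs, and the vertices of our polytope are among the binding states that they identify.

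Our feasibility step rests on the same observation as theirs, namely that the farthest location of a route controls its cost. We use it in the manner of the radial lower bound of \citet{HRK} for capacitated vehicle routing.

\citet{TT} and \citet{VZ} reduced ALPs for network revenue management to compact linear programs. The idea that an affine approximation depends on the dual variables only through averages of states and actions comes from this line of work, although we use none of its results. Similarly, our identity \eqref{eq:objective} is the affine case of the standard relation between value functions and discounted occupancy measures \citep[Section 6.9]{Puterman}. \citet{LCDS} recently used occupancy information in the dual ALP for a different purpose, the selection of state-relevance weights.

\subsection{Paper structure}
Sections \ref{sec:problem}--\ref{sec:alp} set up the problem, the MDP, and the ALP. Section \ref{sec:closed} states the theorem and checks that it contains the theorem of KPS. Section \ref{sec:conclusions} concludes. The electronic companion, included below, gives the proof in Section \ref{ec:proof} and the sharpness argument in Section \ref{ec:sharp}.

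\section{Problem description}\label{sec:problem}

We consider the special case that KPS call $\mathcal P_s$. One nurse, based at a depot, serves locations $l=1,\dots,L$. The travel time between the depot and location $l$ is $d_l\ge 0$ in either direction. Every visit takes $e>0$ time units, a shift lasts $\chi$ time units, and $2d_l+e\le\chi$ for all $l$. There are no rejections and no overtime, but a visit can be diverted to an on-call nurse.

Patients have service types $k=1,\dots,K$. On average, $\lambda_{kl}$ referrals of type $k$ arrive from location $l$ each day. A patient of type $k$ is first visited within $T_k\ge1$ days and then every $h_k\ge1$ days, for at most $J_k$ visits in total. After visit $j-1$, the patient needs visit $j$ with probability $p_{kj}$.

Travel costs $\zeta^q\ge0$ per time unit, a diversion costs $\zeta^z e$, and the daily discount factor is $\gamma\in(0,1)$. Define
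\begin{equation}\label{eq:theta}
m_l=\left\lfloor\frac{\chi-2d_l}{e}\right\rfloor\ge1,
\qquad
\theta_l=\frac{2\zeta^q d_l}{m_l}.
\end{equation}
Thus $m_l$ visits fit into a round trip to location $l$, and $\theta_l$ is the travel cost per visit of such a full trip.

\section{MDP formulation}\label{sec:mdp}

This section restates the MDP of KPS for $\mathcal P_s$, with booked patients and new referrals stored in one vector.

\subsection{State space}
Let $x_{tklj}$ count the patients of type $k$ in location $l$ who have completed $j$ visits and whose next visit is on day $t$, where day 1 is today. Let $y_{kl}$ count the new referrals. A booking can only have an index in
\[
I=\{tklj:\ j=0,\ 1\le t\le T_k\}\ \cup\ \{tklj:\ 1\le j\le J_k-1,\ 1\le t\le h_k\}.
\]
Since the horizon rolls forward overnight, $x_{T_k,kl,0}$ is always zero in the morning. We store $y_{kl}$ in this unused coordinate. The state is therefore the vector $s\in\mathbb R^I$ with $s_{T_k,kl,0}=y_{kl}$ and $s_{tklj}=x_{tklj}$ otherwise. Given integer bounds $s^{\max}$, the state space is $S=\{s\in\mathbb Z^I:0\le s\le s^{\max}\}$. For any $s\in\mathbb R^I$, we write
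\[
N_l(s)=\sum_{kj}s_{1,klj}
\]
for the number of day-1 visits in location $l$.

\subsection{Action set}
An action $a\in A_s$ first books $n_{tkl}$ of the $y_{kl}$ referrals on day $t$, where $\sum_{t=1}^{T_k}n_{tkl}=y_{kl}$. In our notation, it moves some patients from index $(T_k,k,l,0)$ to indexes $(t,k,l,0)$ with $t<T_k$. We denote the resulting schedule by $\hat s=\hat s(s,a)$. Booking every referral on its last permitted day gives $\hat s=s$.

The action then diverts $z_l\ge0$ of the $N_l(\hat s)$ visits due in location $l$. It serves the remaining $b_l=N_l(\hat s)-z_l\ge0$ visits along a route with total travel time $q\ge0$. All these counts are integers. We use only two properties of routes:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Every route satisfies $q+e\sum_l b_l\le\chi$, and $q\ge2d_l$ whenever $b_l>0$.
\item If no visit is to be served, $q=0$ is feasible. If $m_l$ visits are to be served, all in location $l$, then $q=2d_l$ is feasible.
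\end{enumerate}
In the mixed-integer formulation of KPS, (R1) is read off constraints (6) and (9)--(12) with zero overtime. The two routes in (R2) are staying at the depot and making a direct round trip.

\subsection{State transition}
The expected next state is $F(\hat s)$, where $F:\mathbb R^I\to\mathbb R^I$ is the affine map
\begin{equation}\label{eq:F}
F(s)_{tklj}=
\begin{cases}
\lambda_{kl}, & j=0,\ t=T_k,\\
p_{k,j+1}\,s_{1,kl,j-1}, & j\ge1,\ t=h_k,\\
s_{t+1,klj}, & \text{otherwise.}
\end{cases}
\end{equation}
This is equation (19) of KPS together with the mean arrivals. Write $F(s)=F(0)+Ps$. The matrix $P$ is nonnegative. It is also nilpotent, since it moves a patient either to a smaller $t$ with the same $j$ or to a larger $j$.

\subsection{Cost function}
Only diversions and travel incur costs in $\mathcal P_s$, so
\begin{equation}\label{eq:cost}
c(s,a)=\zeta^z e\sum_l z_l+\zeta^q q.
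\end{equation}

\section{ALP approach}\label{sec:alp}

\subsection{ALP formulation}
Consider affine functions $v(s)=\eta+\sum_{i\in I}\tau_i s_i$ on $\mathbb R^I$. The coefficient $\tau_{T_k,kl,0}$ multiplies $y_{kl}$, and we follow KPS in also calling it $\rho_{kl}$. Let $s^\alpha$ be the mean state under the state-relevance weights $\alpha$. Program (18) of KPS is
\begin{equation}\label{eq:ALP}
\begin{aligned}
\textbf{ALP}:\quad &\max_{\eta\in\mathbb R,\ \tau\ge0}\ v(s^\alpha)\\
&\text{subject to}\quad v(s)-\gamma v(F(\hat s))\le c(s,a),\qquad\forall s\in S,\ \forall a\in A_s.
\end{aligned}
\end{equation}
KPS set the referral coordinates of $s^\alpha$ to $\lambda_{kl}$ and the others to a constant $\varepsilon\ge0$. We allow any $s^\alpha\ge0$. They also carry coefficients for the variables $x_{tklj}$ that vanish identically. Those coefficients do not affect the ALP and are set to zero.

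\subsection{The discounted mean state}
Define $\bar s\in\mathbb R^I$ by
\begin{equation}\label{eq:mean}
\bar s=(1-\gamma)s^\alpha+\gamma F(\bar s).
\end{equation}
Because $P$ is nonnegative and nilpotent, this equation has the unique solution
\[
\bar s=\sum_{n\ge0}(\gamma P)^n\bigl[(1-\gamma)s^\alpha+\gamma F(0)\bigr]\ \ge\ (1-\gamma)s^\alpha\ \ge\ 0.
\]
It is the discounted average of the expected states when the system starts with mean $s^\alpha$ and always books as late as possible. An affine function preserves the convex combination in \eqref{eq:mean}, so
\begin{equation}\label{eq:objective}
(1-\gamma)\,v(s^\alpha)=v(\bar s)-\gamma v(F(\bar s))\qquad\text{for every affine }v.
\end{equation}

\section{The closed-form solution}\label{sec:closed}

KPS take two kinds of quantities to be large. Their definition of $\mathcal P_s$ requires $\zeta^z\gg\zeta^q$. Their proof uses states with $m_l$ visits on day 1 and lets the remaining state bounds tend to infinity. We need only the following explicit versions of these assumptions:
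\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\zeta^z e\ge\theta_l$ for all $l$.
\item For all indexes in $I$, $s^{\max}_{tklj}\ge m_l$ if $t=1$, and $s^{\max}_{tklj}>\bar s_{tklj}$ if $t\ge2$.
\end{enumerate}
Note that $\bar s$ is determined by \eqref{eq:mean}, which does not involve the bounds. Define the \emph{load} $\Gamma$ and the constants $G_{kj}$ by
\begin{equation}\label{eq:load}
\Gamma=\sum_l\frac{N_l(\bar s)}{m_l},
\qquad
G_{kj}=\sum_{r=0}^{J_k-1-j}\gamma^{rh_k}\prod_{r'=0}^{r-1}p_{k,j+2+r'}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. If $\Gamma\le1$, the affine function $v^*$ with parameters
\begin{subequations}\label{eq:closed}
\begin{align}
\tau^*_{tklj}&=\gamma^{t-1}\theta_l\,G_{kj},\qquad\forall tklj\in I,\label{eq:tau}\\
\rho^*_{kl}&=\tau^*_{T_k,kl,0}=\gamma^{T_k-1}\theta_l\,G_{k0},\qquad\forall kl,\\
\eta^*&=\frac{\gamma}{1-\gamma}\sum_{kl}\rho^*_{kl}\lambda_{kl}\label{eq:eta}
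\end{align}
\end{subequations}
is optimal for the ALP. If $\Gamma<1$ and all coordinates of $\bar s$ are positive, as they are when those of $s^\alpha$ are, then $v^*$ is the only optimal solution.
\end{theorem}

The proof is in Section \ref{ec:proof}. Since $G_{k,J_k-1}=1$, we have $\tau^*_{1,kl,J_k-1}=\theta_l$, and \eqref{eq:closed} is exactly the formula of KPS. Intuitively, $G_{kj}$ is the expected discounted number of visits remaining for a patient who is due today, and $v^*$ charges $\theta_l$ for each visit. The load is the number of shifts per day needed to serve the mean workload by full round trips.

KPS state their hypothesis, numbered (24) in their paper, in a different form:
\begin{equation}\label{eq:KPS}
\sum_{klj}\beta^x_{1,klj}+\sum_{kl}\beta^n_{1,kl}<\frac1{1-\gamma}.
\end{equation}
Their Section EC.2 defines these numbers through weights $\beta(s,a)$ on binding state-action pairs in which $\hat s=s$ and every $s_{1,klj}$ is $0$ or $m_l$. The weights are required to satisfy the dual constraints with equality, which in our notation means
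\begin{equation}\label{eq:dual}
(1-\gamma)\sum_{s,a}\beta(s,a)=1,
\qquad
\sum_{s,a}\beta(s,a)\bigl(s-\gamma F(s)\bigr)=s^\alpha.
\end{equation}
Let $\beta_i$ be the total weight of the pairs with $s_i>0$. The left-hand side of \eqref{eq:KPS} is the sum of $\beta_i$ over the indexes $i\in I$ with $t=1$. Indeed, $\beta^n_{1,kl}$ is the term for $i=(1,k,l,0)$ if $T_k=1$ and is zero otherwise, and the numbers $\beta^x_{1,klj}$ supply the other terms. The next proposition shows that Theorem \ref{thm:main} contains Theorem 1 of KPS. It is not used in our proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:same}
Condition \eqref{eq:KPS} is equivalent to $\Gamma<1$.
\end{proposition}

\noindent\textsc{Proof}. Let $\sigma=(1-\gamma)\sum_{s,a}\beta(s,a)\,s$. Since $F$ is affine, \eqref{eq:dual} gives $\sigma-\gamma F(\sigma)=(1-\gamma)s^\alpha$, whatever the signs of the weights. Hence $\sigma=\bar s$. For $i=(1,k,l,j)$, this says that $\bar s_i=(1-\gamma)m_l\beta_i$. The left-hand side of \eqref{eq:KPS} therefore equals $\Gamma/(1-\gamma)$. \qed

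\medskip
KPS mention the size of the state bounds only in their proof, but an assumption such as (A2) is necessary. Take $K=L=J_1=T_1=1$, $m_1=2$, $\zeta^ze\ge2\theta_1>0$, $s^\alpha=\lambda_{11}=1/2$, and $s^{\max}=1$. Then $\Gamma=1/4$, but a trip can never be full and every visit costs at least $2\theta_1$. Hence $2v^*$ is feasible and improves on $v^*$. The condition on the load is also necessary, as we show in Section \ref{ec:sharp}.

\begin{proposition}\label{prop:sharp}
If $\zeta^ze>\theta_l$ for all $l$ and $\Gamma>1$, then $v^*$ is not optimal for the ALP.
\end{proposition}

\section{Conclusions and suggestions for future research}\label{sec:conclusions}

The closed form of KPS is optimal because it is feasible and the discounted mean state is a convex combination of states at which it is tight. The coefficients of such a combination, divided by $1-\gamma$, would form an optimal dual solution, but the proof never has to find them. Their existence follows from the single inequality $\Gamma\le1$.

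Two questions for future research are (i) whether a polytope built from knapsack solutions yields a similar result for unequal service times, and (ii) whether the mean-state argument extends to rejections and overtime, where it might explain the exactness that KPS observed numerically for their reduction heuristics.

\newpage
\section*{Electronic Companion}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{thm:main}}\label{ec:proof}

Let $C(s)=\sum_l\theta_lN_l(s)$ be the total charge for the day-1 visits of $s$. Call a state $s\in S$ \emph{tight} if some $a\in A_s$ has $\hat s=s$ and $c(s,a)=C(s)$, and let $H$ be the convex hull of the tight states. We proceed as follows.
\begin{steps}
\item Check that $v^*$ is feasible.
\item Show that $\bar s\in H$.
\item Compare $v^*$ with any feasible $v$ at the point $\bar s$.
\end{steps}

\subsection{Step 1}
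We first claim that
\begin{equation}\label{eq:residual}
v^*(s)-\gamma v^*(F(s))=C(s),\qquad\forall s\in\mathbb R^I.
\end{equation}
The constant term on the left is $(1-\gamma)\eta^*-\gamma\sum_{kl}\rho^*_{kl}\lambda_{kl}=0$. For $t\ge2$, the coefficient of $s_{tklj}$ is $\tau^*_{tklj}-\gamma\tau^*_{t-1,klj}=0$. The coefficient of $s_{1,klj}$ is
\[
\tau^*_{1,klj}-\gamma p_{k,j+2}\,\tau^*_{h_k,kl,j+1}
=\theta_l\bigl(G_{kj}-\gamma^{h_k}p_{k,j+2}\,G_{k,j+1}\bigr)=\theta_l,
\]
where the subtracted term is absent for $j=J_k-1$. The last equality holds because the subtraction leaves only the term $r=0$ of $G_{kj}$. This proves \eqref{eq:residual}.

Next, every action satisfies $C(\hat s)\le c(s,a)$. By (A1), the charge for a diverted visit is at most its cost. If the nurse serves any visit, let $l$ be a served location farthest from the depot. By (R1), the route contains at most $m_l$ visits. By \eqref{eq:theta}, $d_{l'}\le d_l$ implies $\theta_{l'}\le\theta_l$. The served visits are therefore charged
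\begin{equation}\label{eq:radial}
\sum_{l'}\theta_{l'}b_{l'}\le m_l\theta_l=2\zeta^qd_l\le\zeta^qq.
\end{equation}

Finally, $v^*(s)\le v^*(\hat s)$, because booking only moves patients to earlier days and $\tau^*_{tklj}$ is nonincreasing in $t$. Hence
\[
v^*(s)-\gamma v^*(F(\hat s))\le v^*(\hat s)-\gamma v^*(F(\hat s))=C(\hat s)\le c(s,a).
\]
Since $\tau^*\ge0$, the function $v^*$ is feasible.

\subsection{Step 2}
Consider the polytope
\[
\mathcal Q=\Bigl\{s\in\mathbb R^I:\ s\ge0,\quad\sum_l\frac{N_l(s)}{m_l}\le1,\quad s_{tklj}\le s^{\max}_{tklj}\ \text{ for }t\ge2\Bigr\}.
\]
It contains $\bar s$, by $\Gamma\le1$ and (A2). It is the product of a simplex in the day-1 coordinates and a box in the others. At a vertex, therefore, either all day-1 coordinates vanish, or exactly one of them, say $s_{1,klj}$, is nonzero and equals $m_l$. Each remaining coordinate equals zero or its bound. By (A2), every vertex belongs to $S$.

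At a vertex, choose $\hat s=s$, divert nothing, and use the route in (R2). The cost is $0=C(s)$ in the first case and $2\zeta^qd_l=m_l\theta_l=C(s)$ in the second. Every vertex is thus tight, and $\bar s\in\mathcal Q\subseteq H$.

\subsection{Step 3}
Let $v$ be feasible, and define the affine functions
\[
w=v-v^*,\qquad D(s)=w(s)-\gamma w(F(s)).
\]
At a tight state, the ALP constraint gives $v(s)-\gamma v(F(s))\le C(s)$, which by \eqref{eq:residual} means $D(s)\le0$. Since $D$ is affine, $D\le0$ on all of $H$. By \eqref{eq:objective} and Step 2,
\[
(1-\gamma)\bigl(v(s^\alpha)-v^*(s^\alpha)\bigr)=D(\bar s)\le0.
\]
Hence $v^*$ is optimal.

For uniqueness, suppose that $\Gamma<1$ and all coordinates of $\bar s$ are positive. Together with (A2), this makes $\bar s$ an interior point of $\mathcal Q$. If $v$ is also optimal, then $D(\bar s)=0$. The affine function $D$ then attains its maximum over $\mathcal Q$ at an interior point, so $D\equiv0$. It follows that $w(s)=\gamma^nw(F^n(s))$ for all $s$ and $n$. Because $P$ is nilpotent, the sequence $F^n(s)$ is eventually constant, and so $w\equiv0$. \qed

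\section{Proof of Proposition \ref{prop:sharp}}\label{ec:sharp}

Choose $\delta>0$ so small that $\theta'_l=(2\zeta^qd_l+\delta)/m_l\le\zeta^ze$ for all $l$. Define $v'$ by \eqref{eq:closed} with $\theta'_l$ in place of $\theta_l$. Since $d_{l'}\le d_l$ still implies $\theta'_{l'}\le\theta'_l$, Step 1 applies to $v'$ with one change: the bound in \eqref{eq:radial} becomes $m_l\theta'_l\le\zeta^qq+\delta$. Thus $v'$ violates no constraint by more than $\delta$, and $v=v'-\delta/(1-\gamma)$ is feasible. Applying \eqref{eq:objective} and \eqref{eq:residual} to both $v'$ and $v^*$, we obtain
\[
(1-\gamma)\bigl(v(s^\alpha)-v^*(s^\alpha)\bigr)
=\sum_l(\theta'_l-\theta_l)N_l(\bar s)-\delta
=\delta(\Gamma-1)>0.
\]
Hence $v^*$ is not optimal. \qed

\end{document}
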